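# A Majorizing Measure Theorem for the Wasserstein Error of Lipschitz Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Mbacke and Rivasplata (2023) bound the Wasserstein error of a diffusion model assuming only bounded data and Lipschitz backward steps. We determine how small this error can be under those assumptions. For every compact set $S\subset\mathbb R^D$, all Lipschitz constants, every noise schedule and every Wasserstein order, the best error achievable for all distributions on $S$ equals a truncated majorizing measure integral, up to universal constants. Covering numbers do not determine it.

On $[-1,1]^D$, it follows that contractive models with step variances at most one need order $D^2/\varepsilon^2$ steps to reach relative error $\varepsilon$, and that this many suffice. Moreover, for one fixed target, the bound of Mbacke and Rivasplata exceeds the diameter by a factor of order $D/\varepsilon$ at every model with relative error $\varepsilon$.

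## 1 Introduction

A denoising diffusion probabilistic model (Ho et al., 2020) generates a sample by alternating learned maps with additions of Gaussian noise. Mbacke and Rivasplata (2023) analyze this chain without any hypothesis on the score. They allow an arbitrary target on a bounded instance space and require the $t$-th map to be $K_t$-Lipschitz. They argue that $K_t<1$ is a reasonable assumption, and they point out that their bound does not vanish as the sample size grows.

A better proof can reduce their bound, but it cannot go below the error of the best model satisfying their assumptions. In this note we compute that error, in the worst case over targets supported on a given set. Our constants do not depend on the set, the dimension or the number of steps.

### 1.1 Related Works

Gaussian isoperimetry forces a Lipschitz generator to place mass between separated modes. Tanielian et al. (2020) use this to bound the precision of GANs. Salmona et al. (2022) derive total variation and Kullback–Leibler lower bounds, and view a diffusion model as a pushforward of all its noise variables. Our lower bound starts from these ideas, which concern a single scale of separation.

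The closest constructions that we know treat special configurations. Issenhuth et al. (2023) consider $M$ equally weighted modes satisfying a geometric condition, with $M$ at most the latent dimension. For $L$-Lipschitz generators and modes at unit distances, their bounds on the off-support mass have orders $\sqrt{\log M}/L$ and $\sqrt{M\log M}/L$. Stéphanovitch et al. (2022) study a one-dimensional uniform latent variable. For large $L$, they find the exact Wasserstein error for empirical measures on the line, and a bound through shortest paths in higher dimension. We know of no earlier matching bounds for general supports.

Majorizing measures were developed by Fernique (1975) and Talagrand (1987) to describe suprema of Gaussian processes. Without its truncation, our functional is a form of Talagrand's $\gamma_{\alpha,\beta}$ functionals (Talagrand, 2014). Our extraction of a hard target follows the proof of the majorizing measure theorem by Mendel and Naor (2013).

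### 1.2 Our contributions

We prove a lower bound that adds up the isoperimetric obstructions of all scales. We then show that there is no other worst-case obstruction, by constructing a matching model for every target. The construction needs no separation, density or balance condition, and it uses only one $D$-dimensional Gaussian vector. Its main ingredient is a dimension-free estimate of how far a semi-discrete optimal transport map is from a Lipschitz map (Lemmas 3.5 and 3.6).

## 2 Preliminaries

Let $S\subset\mathbb R^D$ be compact with diameter $\Delta>0$, and let the instance space $\mathcal X\supseteq S$ be closed and convex. The lower bounds hold for $\mathcal X=\mathbb R^D$, and hence for non-convex instance spaces too.

We write $\mathcal M_+^1(S)$ for the probability measures on $S$, $B(y,r)$ for a closed Euclidean ball, and $Z$ for a standard Gaussian vector. Fix a real $k\ge1$, and let $W_k$ be the Wasserstein distance of order $k$. The letters $c,C$ denote positive universal constants, and **$a\lesssim b$ means $a\le C^k b$**.

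### 2.1 Denoising Diffusion Models

Fix $T\ge1$, noise levels $\sigma_2,\dots,\sigma_T\ge0$ and constants $K_1,\dots,K_T>0$. The backward process is
$$
x_{t-1}=g^t_\theta(x_t)+\sigma_t\epsilon_t\quad(t=T,\dots,2),\qquad x_0=g^1_\theta(x_1)\in\mathcal X,
$$
where $x_T,\epsilon_2,\dots,\epsilon_T$ are independent standard Gaussian vectors in $\mathbb R^D$. The law of $x_0$ is denoted by $\pi_\theta$.

**Assumption 1.** Each $g_\theta^t$ is $K_t$-Lipschitz on $\mathbb R^D$.

Mbacke and Rivasplata state this condition on $\mathcal X$ but apply it to the Gaussian iterates, so the global form is the one their proof uses. By a *model* we mean any choice of maps satisfying Assumption 1.

### 2.2 Additional Definitions

The quantity of interest is
$$
\mathcal E_k(S)=\sup_{\mu\in\mathcal M_+^1(S)}\ \inf_{\text{models}}\ W_k(\mu,\pi_\theta).
$$
Define the *Lipschitz budget* $\Lambda>0$ by
$$
\Lambda^2=\prod_{t=1}^TK_t^2+\sum_{t=2}^T\sigma_t^2\prod_{i=1}^{t-1}K_i^2 .
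$$
For $m\in\mathcal M_+^1(S)$ and $y\in S$, put
$$
h_m(y,r)=\sqrt{\log\frac1{m(B(y,r))}},\qquad
F_m(y)=\int_0^\infty kr^{k-1}\min\Big\{1,\frac{r\,h_m(y,r)}{\Lambda}\Big\}\,dr,
$$
and let
$$
\Gamma=\Gamma_k(S,\Lambda)=\Big(\inf_{m\in\mathcal M_+^1(S)}\ \sup_{y\in S}F_m(y)\Big)^{1/k}.
$$
The integrand vanishes for $r\ge\Delta$. Also, for every $m$, one of any two points of $S$ at distance $\Delta$ satisfies
$$
h_m(y,r)\ge\sqrt{\log2}\quad\text{for all }r<\Delta/2. \tag{1}
$$
Thus $0<\Gamma\le\Delta$.

We use the following published results.

- **Gaussian isoperimetry** (Borell, 1975). In any dimension, the closed $u$-neighborhood of a set of standard Gaussian measure $b$ has measure at least $\Phi(\Phi^{-1}(b)+u)$. Here $\Phi$ is the normal distribution function.
- **Ultrametric skeletons** (Mendel and Naor, 2013, Theorem 1.1 with $\varepsilon=1/2$). There is a universal $\kappa\ge1$ with the following property. For every finitely supported probability measure $m$, there are a probability measure $\nu$ with support $U\subseteq\operatorname{supp}m$ and an ultrametric $d$ on $U$ such that, for $y,y'\in U$ and $r\geq0$,
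$$
\|y-y'\|\le d(y,y')\le\kappa\|y-y'\|,\qquad \nu(B(y,r))\le m(B(y,\kappa r))^{1/2}.
$$
- **Lipschitz extension** (Kirszbraun, 1934). A Lipschitz map from a subset of $\mathbb R^D$ to $\mathbb R^D$ extends to $\mathbb R^D$ with the same constant.
- **Semi-discrete transport** (Brenier, 1991; Aurenhammer et al., 1998). Every distribution with finite support $V\subset\mathbb R^D$ is the law of $\arg\max_{v\in V}\{\langle Z,v\rangle-\psi(v)\}$ for some $\psi:V\to\mathbb R$.
- **Dimension reduction** (Johnson and Lindenstrauss, 1984). There is a universal $C_0$ such that any Euclidean set of at most $e^{D/C_0}$ points maps into $\mathbb R^D$ with every distance multiplied by a factor in $[1,2]$.

### 2.3 Our Approach

For the lower bound, we find a target whose support splits into separated clusters at every scale. At scale $s$, isoperimetry bounds from below the mass that any coupling moves farther than $s$. We then integrate over $s$.

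For the upper bound, we start from a discontinuous transport map and make it Lipschitz. The cost is governed by near-ties between distant points in the maximization defining the map. A change of variables bounds the probability of such ties by a Gaussian average of a nearest-point quantizer. To obtain suitable quantizers at all scales, we first pull the clusters of the target apart. A final $1$-Lipschitz map puts them back.

## 3 Main Result

### 3.1 Theorem Statement

**Theorem 3.1.** *There are universal constants $c,C>0$ such that, for all $D$, $S$, $k$, $T$, $(K_t)$ and $(\sigma_t)$ as above,*
$$
c\,\Gamma_k(S,\Lambda)\ \le\ \mathcal E_k(S)\ \le\ C\,\Gamma_k(S,\Lambda).
$$

**Remark 3.1.**

- The lower bound holds for every architecture, training method and sample size. It therefore limits every valid error bound under Assumption 1.
- Up to constants, the steps and the noise matter only through $\Lambda$. On every support, a single $\Lambda$-Lipschitz decoder is as good in the worst case as the whole chain.
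- The upper bound concerns approximation. It does not assert that training finds the model, or that the model reverses a given forward process.
- Majorizing measures cannot be replaced by covering numbers, as Appendix B shows.

### 3.2 Proof of the main theorem

We first reduce both bounds to statements about Lipschitz images of Gaussian vectors.

**Lemma 3.2.** *Every $\pi_\theta$ is a $\Lambda$-Lipschitz image of the standard Gaussian on $\mathbb R^{TD}$. Conversely, if $G:\mathbb R^D\to\mathcal X$ is $\Lambda$-Lipschitz, then some model generates the law of $G(Z)$.*

*Proof.* Two runs of the chain satisfy
$$
\|x_0-x_0'\|\le\Big(\prod_{t=1}^TK_t\Big)\|x_T-x_T'\|+\sum_{t=2}^T\sigma_t\Big(\prod_{i<t}K_i\Big)\|\epsilon_t-\epsilon_t'\|,
$$
and Cauchy–Schwarz gives the first claim. For the second, take $g_\theta^t(x)=K_tx$ for $t\ge2$. Then $K_1x_1/\Lambda$ is standard Gaussian, so we take $g_\theta^1(x)=G(K_1x/\Lambda)$. ∎

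#### The lower bound

The next lemma is a coupling version of the argument of Tanielian et al. (2020). Its proof is in Appendix A.1.

**Lemma 3.3.** *Let $s>0$, and let $\nu$ have finite support, partitioned into sets $A$ at mutual distances greater than $4s$. For every model and every coupling $(X,Y)$ of $\nu$ and $\pi_\theta$,*
$$
\mathbb P(\|X-Y\|>s)\ge c\sum_{A:\,\nu(A)\le1/2}\nu(A)\min\Big\{1,\frac s\Lambda\sqrt{\log\frac1{\nu(A)}}\Big\}.
$$

In particular, let $\nu$ be uniform on $M\ge2$ points at mutual distances at least $a$. Taking $s=a/8$ and using Markov's inequality gives
$$
W_k(\nu,\pi_\theta)^k\gtrsim a^k\min\{1,a\sqrt{\log M}/\Lambda\}. \tag{2}
$$

**Lemma 3.4.** *We have $\Gamma^k\lesssim\mathcal E_k(S)^k$.*

*Proof.* Choose $a$ with $(2a)^k=\Gamma^k/2$, and let $N\subseteq S$ be a finite $a$-net. If $\|y-y'\|\le a$, then $B(y',r/2)\subseteq B(y,r)$ for $r\ge2a$, and so
$$
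F_m(y)\le(2a)^k+2^{k+1}F_m(y').
$$
Consequently, every $m\in\mathcal M_+^1(N)$ satisfies $\max_{y\in N}F_m(y)>b$, where $b=2^{-k-3}\Gamma^k$.

We now find an $m$ for which $F_m>b$ on the whole support. This is a variant of the fixed-point argument that Mendel and Naor (2013, Lemma 3.1) credit to Bednorz and Ball. By dominated convergence, $f_y(m)=(F_m(y)-b)_+$ is continuous in $m$. Brouwer's theorem gives a fixed point of
$$
m\longmapsto\Big(\frac{m(\{y\})+f_y(m)}{1+\sum_{y'}f_{y'}(m)}\Big)_{y\in N}.
$$
At that point, $f_y(m)=m(\{y\})\sum_{y'}f_{y'}(m)$, and the sum is positive. Hence $F_m>b$ on $\operatorname{supp}m$.

Let $(U,d,\nu)$ be an ultrametric skeleton of $m$, and put $\beta=4\kappa^2$. For $s>0$, the closed $d$-balls of radius $4\kappa s$ partition $U$ into sets at Euclidean distances greater than $4s$. The cell $A$ containing $y$ lies in $B(y,4\kappa s)$, so
$$
h_m(y,\beta s)^2\le2\log(1/\nu(A)).
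$$
Fix a model and a coupling $(X,Y)$ of $\nu$ and $\pi_\theta$. Apply Lemma 3.3 to the cells of mass at most $1/2$, and use $\log(1/\nu(A))\le1$ for a heavier cell. This gives
$$
\int\min\Big\{1,\frac{s\,h_m(y,\beta s)}\Lambda\Big\}d\nu(y)\le C\,\mathbb P(\|X-Y\|>s)+\sqrt2\min\Big\{1,\frac s\Lambda\Big\}.
$$
Multiply by $ks^{k-1}$ and integrate over $(0,\Delta)$. The left side becomes at least $\beta^{-k-1}\int F_m\,d\nu\ge\beta^{-k-1}b$. Taking the infimum over couplings and models, we obtain
$$
\Gamma^k\lesssim\mathcal E_k(S)^k+\Delta^k\min\{1,\Delta/\Lambda\}.
$$
The last term is $\lesssim\mathcal E_k(S)^k$, by (2) applied to two points at distance $\Delta$. ∎

#### The upper bound

Fix a finite set $V\subset\mathbb R^D$ and a function $\psi:V\to\mathbb R$. Let $\tau(z)$ maximize $\langle z,v\rangle-\psi(v)$ over $V$, with ties broken in a fixed order. Define
$$
\operatorname{gap}_z(v)=\langle z,\tau(z)-v\rangle-\psi(\tau(z))+\psi(v)\ \ge0,
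$$
$$
\rho(z)=\max\big\{\|v-\tau(z)\|:\ v\in V,\ \operatorname{gap}_z(v)\le\|v-\tau(z)\|^2/\Lambda\big\}.
$$
Thus $\rho(z)$ is the distance from the maximizer to its farthest near-tie.

**Lemma 3.5.** *There is a $\Lambda$-Lipschitz map $G:\mathbb R^D\to\mathbb R^D$ with $\|G(z)-\tau(z)\|\le2\rho(z)$ for all $z$.*

*Proof.* By Zorn's lemma, there is a maximal set $E$ on which $\tau$ is $\Lambda$-Lipschitz. Let $G$ be a Kirszbraun extension of $\tau|_E$. The claim is immediate on $E$.

If $z\notin E$, maximality gives $z'\in E$ such that $v=\tau(z)$ and $v'=\tau(z')$ satisfy $\|v-v'\|>\Lambda\|z-z'\|$. Then
$$
\operatorname{gap}_z(v')\le\operatorname{gap}_z(v')+\operatorname{gap}_{z'}(v)=\langle z-z',v-v'\rangle\le\|v-v'\|^2/\Lambda,
$$
so $\|v-v'\|\le\rho(z)$. Since $G(z')=v'$,
$$
\|G(z)-v\|\le\Lambda\|z-z'\|+\|v'-v\|\le2\rho(z).\qquad∎
$$

To control $\rho$, we tilt the objective by a paraboloid and compare volumes, in the spirit of the Alexandrov–Bakelman–Pucci method. Put $\eta=4/\Lambda$. Let $\tilde\tau(z)$ maximize
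$$
\langle z,v\rangle-\psi(v)+\tfrac\eta2\|v\|^2
$$
over $V$, and write $\tilde Y=\tilde\tau(Z)$.

**Lemma 3.6.** *Suppose that $V\subseteq B(0,R)$. Let $P$ be a nearest-point map from $V$ onto a subset of $V$, with $\|P(v)-v\|\le r$ for all $v$, where $r\geq 0$. Then*
$$
\mathbb P(\rho(Z)>4r)\le\eta\,\mathbb E\langle Z,P(\tilde Y)\rangle+\tfrac12\eta^2R^2 .
$$

*Proof.* Let $\Omega$ be the set of $z$ at which the tilted maximizer is unique. Its complement lies in finitely many hyperplanes. On $\Omega$, define
$$
\Psi(z)=z+\eta P(\tilde\tau(z)).
$$

We first show that $\Psi$ is injective. Let $z\ne z'$ in $\Omega$, and put $v=\tilde\tau(z)$ and $v'=\tilde\tau(z')$. If $v=v'$, then $\Psi(z)-\Psi(z')=z-z'\neq0$. Otherwise, adding the two strict optimality inequalities gives $\langle z-z',v-v'\rangle>0$. Adding the two nearest-point inequalities gives $\langle P(v)-P(v'),v-v'\rangle\ge0$. Hence $\Psi(z)\ne\Psi(z')$.

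Since $\Psi$ is injective and is a translation on each of finitely many pieces,
$$
\mathbb P(Z\in\Psi(\Omega))=\mathbb E\,e^{-\eta\langle Z,P(\tilde Y)\rangle-\eta^2\|P(\tilde Y)\|^2/2}\ge1-\eta\,\mathbb E\langle Z,P(\tilde Y)\rangle-\tfrac12\eta^2R^2 .
$$

It remains to show that $\rho\le4r$ on $\Psi(\Omega)$. Let $w=\Psi(z)$, $v=\tilde\tau(z)$ and $u=P(v)$. For $x\in V$,
$$
\langle w,x\rangle-\psi(x)=\Big[\langle z,x\rangle-\psi(x)+\tfrac\eta2\|x\|^2\Big]-\tfrac\eta2\|x-u\|^2+\tfrac\eta2\|u\|^2 .
$$
The bracket is largest at $v$, and $\|v-u\|\le r$. Comparing $x$ with $v$ gives
$$
\operatorname{gap}_w(x)\ge\tfrac\eta2\big(\|x-u\|^2-r^2\big).
$$
Taking $x=\tau(w)$ shows that $\|\tau(w)-u\|\le r$. Therefore, if $e=\|x-\tau(w)\|>4r$, then
$$
\operatorname{gap}_w(x)\ge\tfrac\eta2\big((e-r)^2-r^2\big)>\tfrac\eta4e^2=e^2/\Lambda .
$$
Thus $\rho(w)\le4r$. ∎

**Remark 3.2.** Let $V$ consist of $M\ge2$ points and have diameter $\Delta$. Translate so that $0\in V$, and take $P$ to be the identity. The two lemmas give
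$$
\mathbb P(G(Z)\neq\tau(Z))\le4\Delta\sqrt{2\log M}/\Lambda+8\Delta^2/\Lambda^2 .
$$
So every distribution on $V$ is within total variation distance $C\Delta\sqrt{\log M}/\Lambda$ of a $\Lambda$-Lipschitz image of a Gaussian. This removes the factor $\sqrt M$ from the off-support estimate of Issenhuth et al. (2023), although our mode weights are matched only up to the same error.

The next lemma is the standard passage from a majorizing measure to partitions, adapted to our truncation. Its proof is in Appendix A.2.

**Lemma 3.7.** *Suppose that $\Delta\ge256\Gamma$. Put $r_j=8^{-j}\Delta$, and let $J\ge1$ be the largest integer with $r_J\ge32\Gamma$. Then*
$$
\Delta\le40\Lambda,\qquad\Delta^{k+1}\lesssim\Lambda\Gamma^k. \tag{3}
$$
*Moreover, every finite $S_0\subseteq S$ has nested partitions $\mathcal A_0=\{S_0\},\mathcal A_1,\dots,\mathcal A_J$, where the cells of $\mathcal A_j$ have diameter at most $r_j$. For $j\geq1$, these cells carry positive weights $w_j(A)$ of total at most $2^{-j}$, and*
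$$
\sum_{j=1}^Jr_{j-1}^{k+1}\sqrt{\log\frac1{w_j(A_j(y))}}\lesssim\Lambda\Gamma^k\qquad(y\in S_0), \tag{4}
$$
*where $A_j(y)$ is the cell of $\mathcal A_j$ containing $y$.*

**Lemma 3.8.** *For every $\mu\in\mathcal M_+^1(S)$, some model satisfies $W_k(\mu,\pi_\theta)\le C\Gamma$.*

*Proof.* If $\Delta<256\Gamma$, a constant decoder with value in $S$ suffices. Otherwise, after moving mass by at most $\Gamma$, we may assume that $\mu$ has finite support $S_0$. Apply Lemma 3.7. After moving mass by a further $r_J<256\Gamma$, we may assume that the cells of $\mathcal A_J$ are singletons. Fix a representative in every cell, and let $a_j(y)$ be the representative of $A_j(y)$.

*Step 1: separating the cells.* Let $\ell\in\{0,\dots,J\}$ be the largest index with $|\mathcal A_\ell|\le e^{D/C_0}$. If $\ell<J$, some cell of $\mathcal A_{\ell+1}$ has weight at most $e^{-D/C_0}$. By (4),
$$
r_\ell^{k+1}\sqrt D\lesssim\Lambda\Gamma^k\qquad\text{if }\ell<J. \tag{5}
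$$

Take orthonormal vectors $e_{i,A}$, indexed by levels and cells, and set
$$
\xi(y)=\tfrac3{\sqrt2}\sum_{i=1}^\ell r_{i-1}e_{i,A_i(y)}.
$$
Say that $y,y'$ *split after level $j$* if they share a cell of $\mathcal A_j$ but not of $\mathcal A_{j+1}$. For $j<\ell$, such a pair has
$$
3r_j\le\|\xi(y)-\xi(y')\|\le3\sqrt{64/63}\,r_j.
$$
The map $\xi$ takes $|\mathcal A_\ell|$ values. Dimension reduction therefore gives $\zeta:S_0\to\mathbb R^D$, constant on the cells of $\mathcal A_\ell$, for which these distances lie in $[3r_j,7r_j]$. Define
$$
\iota(y)=\zeta(y)+y-a_\ell(y),
$$
and translate $\zeta$ so that $\iota$ sends the representative of $\mathcal A_0$ to $0$.

The map $\iota$ is an isometry on each cell of $\mathcal A_\ell$. If $y,y'$ split after level $j<\ell$, then $2r_\ell\le r_j/4$, and so
$$
2r_j\le\|\iota(y)-\iota(y')\|\le8r_j, \tag{6}
$$
whereas $\|y-y'\|\le r_j$. Hence $\iota^{-1}$ is $1$-Lipschitz on $V=\iota(S_0)$. The set $V$ contains $0$ and has diameter at most $8\Delta$.

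For $0\le j\le\ell$, put $P_j(\iota(y))=\iota(a_j(y))$. Images of points in the same cell of $\mathcal A_j$ are within $8r_j$ of each other. By (6), images of points in different cells are at least $16r_j$ apart. So $P_j$ is the nearest-point map onto its range, with error at most $8r_j$. Note that $P_0=0$. Let $P_{\ell+1}$ be the identity on $V$.

*Step 2: summing over scales.* Choose $\psi$ so that $\tau(Z)$ has law $\iota_\#\mu$. Let $E_j=\{\rho(Z)>32r_j\}$ for $1\le j\le\ell$, and let $E_{\ell+1}=\{\rho(Z)>0\}$. Since $\rho\le8r_0$, considering the first of these events that occurs shows that
$$
\rho(Z)^k\le\sum_{j=1}^{\ell+1}(32r_{j-1})^k\mathbf 1_{E_j}.
$$
Apply Lemma 3.6 to each $P_j$, with $R=8\Delta$. The random point $\tilde Y$ is the same for all $j$. Write $P_j=\sum_{i=1}^j(P_i-P_{i-1})$ and use $\sum_{j\ge i}r_{j-1}^k\le2r_{i-1}^k$. This gives
$$
\mathbb E\rho(Z)^k\lesssim\frac1\Lambda\,\mathbb E\sum_{i=1}^{\ell+1}r_{i-1}^k\big\langle Z,(P_i-P_{i-1})(\tilde Y)\big\rangle_++\frac{\Delta^{k+2}}{\Lambda^2}. \tag{7}
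$$
The last term is $\lesssim\Gamma^k$ by (3).

For $1\le i\le\ell$, the increment $(P_i-P_{i-1})(\iota(y))$ depends only on $A=A_i(y)$. Call it $d_{i,A}$; its norm is at most $8r_{i-1}$. Let
$$
H=\max_{1\le i\le\ell,\ A\in\mathcal A_i}\Big(\frac{\langle Z,d_{i,A}\rangle}{8r_{i-1}}-\sqrt{2\log\frac1{w_i(A)}}\Big)_+,
$$
with $H=0$ if $\ell=0$. A union bound gives
$$
\mathbb P(H>u)\le\sum_{i,A}w_i(A)e^{-u^2/2}\le e^{-u^2/2},
$$
so $\mathbb EH\le2$. With $y=\iota^{-1}(\tilde Y)$, the terms $i\le\ell$ of the sum in (7) total at most
$$
8\sum_{i=1}^\ell r_{i-1}^{k+1}\Big(\sqrt{2\log\frac1{w_i(A_i(y))}}+H\Big).
$$
Since (4) holds for every $y$, the expectation of this quantity is $\lesssim\Lambda\Gamma^k$ by (3) and (4).

The term $i=\ell+1$ vanishes if $\ell=J$. Otherwise its increment has norm at most $r_\ell$, so its expectation is at most $r_\ell^{k+1}\sqrt D$, and (5) applies. Altogether, $\mathbb E\rho(Z)^k\lesssim\Gamma^k$.

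*Step 3: returning to $S$.* Extend $\iota^{-1}$ by Kirszbraun's theorem and compose with the projection onto $\mathcal X$. This gives a $1$-Lipschitz map $Q:\mathbb R^D\to\mathcal X$ with $Q(\tau(Z))\sim\mu$. For the map $G$ of Lemma 3.5, the composition $Q\circ G$ is $\Lambda$-Lipschitz and
$$
\mathbb E\|Q(G(Z))-Q(\tau(Z))\|^k\le2^k\,\mathbb E\rho(Z)^k\lesssim\Gamma^k.
$$
By Lemma 3.2, some model generates the law of $Q(G(Z))$. ∎

Lemmas 3.4 and 3.8 prove Theorem 3.1.

### 3.3 Special case: the cube and the schedule of Ho et al. (2020)

Images are usually rescaled to $[-1,1]^D$, where the theorem has a closed form.

**Corollary 3.9.** *Let $S=\mathcal X=[-1,1]^D$, so that $\Delta=2\sqrt D$. Then*
$$
c\,\Delta\min\{1,D/\Lambda\}^{1/k}\le\mathcal E_k(S)\le C\,\Delta\min\{1,D/\Lambda\}^{1/k}.
$$
*The lower bound holds for a single target $\mu_\star$ that depends only on $D$.*

*Proof.* Take a maximal subset of $\{-1,1\}^D$ with pairwise Hamming distances at least $D/4$. By Hoeffding's inequality it has at least $e^{D/8}$ points, and their Euclidean distances are at least $\sqrt D$. Let $\mu_\star$ be uniform on this set, and apply (2).

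For the upper bound, let $m_j$ be uniform on a $2^{-j}\Delta$-net of $S$ with at most $e^{CDj}$ points, and put $m=\sum_{j\ge1}2^{-j}m_j$. Then $h_m(y,r)\le C\sqrt{Dj}$ for $r\ge2^{-j}\Delta$. Summing over dyadic intervals gives $\Gamma^k\lesssim\Delta^{k+1}\sqrt D/\Lambda$. We also have $\Gamma\le\Delta$, so Theorem 3.1 gives the claim. ∎

From now on, $k=1$ and $\varepsilon>0$ is smaller than a universal constant. By the corollary, error $\varepsilon\Delta$ at $\mu_\star$ requires $\Lambda\ge cD/\varepsilon$, while $\Lambda\ge CD/\varepsilon$ suffices for every target.

**Contractive steps.** If all $K_t\le1$, then $\Lambda^2\le1+\sum_t\sigma_t^2$. The strictly contractive choice $K_t=2^{-1/T}$ attains at least a quarter of this value. So, up to the constant, contractive models reach error $\varepsilon\Delta$ for all targets exactly when
$$
1+\sum_{t=2}^T\sigma_t^2\ \ge\ \text{const}\cdot D^2/\varepsilon^2 .
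$$
If $\sigma_t\le1$, order $D^2/\varepsilon^2$ steps are necessary. With $\sigma_t=1$, they are sufficient.

**The usual schedule.** Ho et al. (2020) fix $\alpha_t\in(0,1)$, and both of their choices of backward variance satisfy $\sigma_t^2\le1-\alpha_t\le\log(1/\alpha_t)$. With $\bar\alpha_T=\prod_t\alpha_t$, every contractive model therefore obeys
$$
W_1(\mu_\star,\pi_\theta)\ge c\,\Delta\min\Big\{1,\frac D{\sqrt{1+\log(1/\bar\alpha_T)}}\Big\}.
$$
If $\bar\alpha_T\ge e^{-D^2}$, the error is a constant fraction of the diameter, however many steps are taken.

**The bound of Mbacke and Rivasplata.** Given a sample $x_0^1,\dots,x_0^n$ and a forward process $q$, their Theorem 3.1 bounds $W_1$ by a sum of nonnegative terms. The last two are
$$
R_\theta=\Big(\prod_{t=1}^TK_t\Big)\frac1n\sum_{i=1}^n\mathbb E_{x_T\sim q(\cdot\mid x_0^i)}\mathbb E\|x_T-Z\|+\Big(\sum_{t=2}^T\sigma_t\prod_{i<t}K_i\Big)\mathbb E\|Z-Z'\|,
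$$
where $Z'$ is an independent copy of $Z$. By symmetry of $Z$, we have $\mathbb E\|x-Z\|\ge\mathbb E\|Z\|\ge\sqrt{2D/\pi}$ for every $x$. Thus $R_\theta\ge\sqrt{2D/\pi}\,\Lambda$. For every model, sample and forward process,
$$
W_1(\mu_\star,\pi_\theta)\le\varepsilon\Delta\quad\Longrightarrow\quad R_\theta\ge c\,\frac D\varepsilon\,\Delta .
$$
This order is attained. Take $T=1$, $K_1=CD/\varepsilon$ and $q(\cdot\mid x_0)=\mathcal N(\sqrt{\alpha_1}x_0,(1-\alpha_1)I)$. Then some model has error at most $\varepsilon\Delta$, and $R_\theta\le\sqrt{2D}\,K_1$.

## 4 Conclusion

We have determined, up to universal constants, the best worst-case Wasserstein error of Lipschitz diffusion models on every compact support. It depends on the model class through the single number $\Lambda$, and on the support through a majorizing measure integral. On the cube, contractive steps and the usual schedules cannot approximate arbitrary targets. The characterization is worst-case over the targets on a given set, and it leaves open the best error for each individual target.

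## A Omitted Proofs

### A.1 Proof of Lemma 3.3

We first show that, for $0<b\le3/4$ and $u>0$,
$$
\Phi(\Phi^{-1}(b)+u)-b\ge c\,b\min\{1,u\sqrt{\log(1/b)}\}. \tag{8}
$$
The standard normal tail estimate gives $\Phi'(\Phi^{-1}(v))\ge cv\sqrt{\log(1/v)}$ for $0<v\le7/8$. Hence $v(u)=\Phi(\Phi^{-1}(b)+u)$ has derivative at least $cb\sqrt{\log(1/b)}$ until it reaches $7b/6$. This proves (8).

Let $p=\mathbb P(\|X-Y\|>s)$, and let $A^s$ be the closed $s$-neighborhood of $A$. The sets $A^{2s}$ are disjoint. When $\|X-Y\|\le s$, we have $X\in A$ if and only if $Y\in A^s$. Therefore
$$
\sum_A|\pi_\theta(A^s)-\nu(A)|\le2p .
$$
Call $A$ *regular* if $|\pi_\theta(A^s)-\nu(A)|\le\nu(A)/2$. The other cells have total $\nu$-mass at most $4p$.

Let $A$ be regular with $\nu(A)\le1/2$, and put $b=\pi_\theta(A^s)$. Then $\nu(A)/2\le b\le3\nu(A)/2\le3/4$, so $\log(1/b)\ge c\log(1/\nu(A))$. By Lemma 3.2, $\pi_\theta$ is the image of a standard Gaussian under a $\Lambda$-Lipschitz map. This map sends the $(s/\Lambda)$-neighborhood of the preimage of $A^s$ into $A^{2s}$. Isoperimetry and (8) give
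$$
\pi_\theta(A^{2s}\setminus A^s)\ge c\,\nu(A)\min\Big\{1,\frac s\Lambda\sqrt{\log\frac1{\nu(A)}}\Big\}.
$$
These shells are disjoint, and each of their points is farther than $s$ from $\operatorname{supp}\nu$. Their total $\pi_\theta$-mass is thus at most $p$. So the regular cells contribute at most $Cp$ to the sum in the lemma, and the other cells contribute at most $4p$. ∎

### A.2 Proof of Lemma 3.7

Choose $m$ with $\sup_yF_m(y)\le2\Gamma^k$. Suppose that $r\,h_m(y,r)\ge\Lambda$. Since $h_m(y,\cdot)$ is non-increasing,
$$
F_m(y)\ge\int_0^rks^{k-1}\frac sr\,ds\ge\frac{r^k}2,
$$
so $r\le4\Gamma$. The truncation is therefore inactive for $r>4\Gamma$, and
$$
\int_{4\Gamma}^\infty r^kh_m(y,r)\,dr\le2\Lambda\Gamma^k\qquad(y\in S).
$$
The intervals $[r_j/8,r_j/4]$, for $1\le j\le J$, are disjoint and lie in $[4\Gamma,\infty)$. Writing $h_j(y)=h_m(y,r_j/4)$, we get
$$
\sum_{j=1}^Jr_{j-1}^{k+1}h_j(y)\lesssim\Lambda\Gamma^k\qquad(y\in S). \tag{9}
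$$
Take $y$ as in (1). The term $j=1$ gives $\Delta^{k+1}\lesssim\Lambda\Gamma^k$. Since $r_1/4>4\Gamma$, we also have $(\Delta/32)\sqrt{\log2}<\Lambda$. This proves (3).

For each $j$, scan $S_0$ in order of decreasing $m(B(\cdot,r_j/4))$. Keep a point if it is farther than $r_j/2$ from all points kept so far. The balls of radius $r_j/4$ around the kept points are disjoint. Each $y\in S_0$ has a kept point $u_j(y)$ with
$$
\|y-u_j(y)\|\le r_j/2,\qquad h_j(u_j(y))\le h_j(y).
$$
Let $\mathcal A_j$ be the partition according to the values of $(u_1,\dots,u_j)$. These partitions are nested, and the cells of $\mathcal A_j$ have diameter at most $r_j$. Set
$$
w_j(A_j(y))=\prod_{i=1}^j\tfrac12\,m\big(B(u_i(y),r_i/4)\big).
$$
The weights are positive by (9), and they sum to at most $2^{-j}$ because the balls at each level are disjoint. Finally,
$$
\sqrt{\log\frac1{w_j(A_j(y))}}\le\sum_{i=1}^j\big(1+h_i(y)\big).
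$$
So the left side of (4) is at most $2\sum_{i=1}^Jr_{i-1}^{k+1}(1+h_i(y))$, which is $\lesssim\Lambda\Gamma^k$ by (3) and (9). ∎

## B Covering Numbers Do Not Determine the Error

Take $k=1$ and $J\ge1$. For $j\geq1$, put $a_j=8^{-j}$ and $n_j=2^{8^{4j}}$, so that $a_j^2\sqrt{\log n_j}=\sqrt{\log2}$. With orthonormal vectors $e_{j,i}$, where $j\le J$ and $i\le n_j$, define
$$
S_\cup=\{0\}\cup\{a_je_{j,i}:j\le J,\ i\le n_j\},\qquad S_+=\Big\{\sum_{j=1}^Ja_je_{j,i_j}:i_j\le n_j\Big\}.
$$
At radii in $[2a_{j+1},a_j/2]$, both sets have covering number between $n_j$ and $1+n_1\cdots n_j$. For $j=J$, this holds at all smaller radii too. Their metric entropies therefore agree up to universal factors in the value and in the radius. Let $\Lambda\ge8^J$.

On $S_\cup$, let $m$ give mass $2^{-j-1}/n_j$ to each $a_je_{j,i}$ and the remainder to $0$. For $y=a_je_{j,i}$, we have $h_m(y,r)\le\sqrt{\log2}$ when $r\ge a_j$, and $h_m(y,r)\le C\sqrt{\log n_j}$ otherwise. For $y=0$, the first bound holds at all radii. Theorem 3.1 gives
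$$
\mathcal E_1(S_\cup)\le C/\Lambda .
$$

On $S_+$, let $m$ be arbitrary. Choose $i_1,i_2,\dots$ successively, each time minimizing the mass of the points whose indices begin with those chosen. The resulting point $y$ has $m(B(y,a_j))\le1/n_j$ for all $j\le J$. Integrating over the disjoint intervals $[a_j/2,a_j]$ gives $F_m(y)\ge cJ/\Lambda$. Theorem 3.1 gives
$$
\mathcal E_1(S_+)\ge cJ/\Lambda .
$$
The ratio of the two errors is unbounded as $J$ grows.
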